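# Minimax Toeplitz-Hankel Covariance Reconstruction of Non-circular Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the augmented covariance matrix of $K$ uncorrelated strictly non-circular signals can be reconstructed from $L$ snapshots of $N$ sensors in an aperture of size $M$. We reweight the low-rank Toeplitz-Hankel covariance reconstruction (LRTHCR) program of Zhang et al. and replace its noise estimate and regularization parameter by one eigenvalue computed from the data. On every array with complete sum and difference coarrays, the resulting Frobenius error bound improves theirs by a factor of order at least $\sqrt M/\ln(eM/K)$, with no frequency separation. Further, we prove a lower bound for all estimators and all normalized compression matrices. For every $N\gtrsim\sqrt M$, we construct an array that attains it up to an absolute constant, for all $K\le M$, all $L\ge1$ and all signal and noise powers. In contrast, concatenated nested arrays can be worse by a power of $M$.

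## 1. Introduction

Strictly non-circular (NC) signals, such as BPSK signals, have a nonzero pseudo-covariance. For uncorrelated harmonics, the Toeplitz covariance and the Hankel pseudo-covariance form a low-rank augmented matrix, from which subspace methods extract the frequencies. Zhang, Wang, Tian, Leus and Zhang [1] introduced LRTHCR to reconstruct this matrix from a sparse array. For total source power $P$ and noise variance $\sigma^2$, their Theorem 1 gives a Frobenius error bound of order

$$M\sqrt K\,(NP+\sigma^2)\sqrt{\frac{\ln L}{L}}. \tag{1}$$

Related guarantees concern Toeplitz matrices alone. Li and Chi [2] proved the noiseless circular predecessor of (1), and Qiao and Pal [3] analyzed reconstruction without regularization. Spectral-norm bounds for coarray averaging appear in [4, 5], and for one-bit data in [6]. Near-minimax line spectral denoising was established in [7] for full observations and separated frequencies. Nonnegative covariance fitting from $O(\sqrt M)$ sensors was recently studied numerically in [8]. None of these works determines the joint dependence of the Frobenius risk on $M,N,K,L,P$ and $\sigma^2$.

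We show that, for $\sqrt M\lesssim N\le M$, the best worst-case root mean squared (RMS) error is of order

$$\frac{MP}{\sqrt L}+\frac{M\sigma^2\sqrt K}{N}\left(\sqrt{\frac{\ln(eM/K)}{L}}+\frac{\ln(eM/K)}{L}\right), \tag{2}$$

provided the second term is at most $MP/\sqrt K$. We also find the rate when this condition fails. To this end, we first bound the error of a reweighted LRTHCR program on every complete array (Theorem 1). We then prove a lower bound (Theorem 2), construct arrays that attain it (Theorem 3), and show that nested arrays do not (Theorem 4).

*Notations:* $[M]=\{0,\dots,M-1\}$, $\ell_k=\ln(eM/k)$ and $\psi(x)=\sqrt x+x$. The symbols $(\cdot)^*$ and $(\cdot)^H$ denote conjugate and conjugate transpose. Eigenvalues $\lambda_i$ and singular values $\mathrm{sv}_i$ are in decreasing order, and $\|\cdot\|_{S_p}$ is the Schatten norm. The norm $\|\mathbf X\|_{(k)}=(\sum_{i\le k}\mathrm{sv}_i(\mathbf X)^2)^{1/2}$ satisfies

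$$\|\mathbf X\|_{(k)}\le k^{1/2-1/p}\|\mathbf X\|_{S_p},\qquad p\ge2. \tag{3}$$

We write $\|\xi\|_{L_p}=(\mathbb E|\xi|^p)^{1/p}$ and $[\![\mathbf X]\!]_p=(\mathbb E\|\mathbf X\|_{S_p}^p)^{1/p}$. For a function, $\|\varphi\|_q$ is its $L^q[0,1]$ norm. The constants $c,C,C_0$ and those implied by $\lesssim$ and $\asymp$ are absolute.

## 2. Signal Model

We observe the i.i.d. snapshots

$$\mathbf y(t)=\mathbf J\mathbf x(t)+\mathbf n(t),\qquad \mathbf x(t)=\sum_{i=1}^K s_i(t)e^{j\phi_i}\mathbf a(f_i),\qquad t=1,\dots,L,$$

where $\mathbf a(f)=(e^{j2\pi mf})_{m\in[M]}$. The frequencies and phases are arbitrary. The amplitudes $s_i(t)$ are independent, real and centered, with variances $r_i\ge0$ and $\mathbb Ee^{\theta s_i(t)}\le e^{r_i\theta^2/2}$ for all real $\theta$. This covers Gaussian and BPSK sources. The noise is $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ and is independent of the sources. Put $P=\sum_ir_i$.

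The goal is to estimate

$$\mathbf R_a=\sum_{i=1}^Kr_i\mathbf h(f_i,\phi_i)\mathbf h(f_i,\phi_i)^H=\begin{bmatrix}\mathbf T&\mathbf H\\ \mathbf H^*&\mathbf T^*\end{bmatrix},\qquad \mathbf h(f,\phi)=\begin{bmatrix}e^{j\phi}\mathbf a(f)\\ e^{-j\phi}\mathbf a(f)^*\end{bmatrix}. \tag{4}$$

Here $\mathbf T$ is Hermitian Toeplitz and $\mathbf H$ is Hankel. The matrix $\mathbf R_a$ has rank at most $K$ and trace $2MP$. Let $\mathcal C$ be the closed convex cone of positive semidefinite matrices with this block structure.

In Sections 3 and 4, $\mathbf J=\mathbf I_\Omega$ selects a set $\Omega\subseteq[M]$ of $N$ sensors. Call a diagonal or antidiagonal $D$ of $[M]^2$ a *line*, and put $m_D=|D|$ and $w_D=|D\cap\Omega^2|$. For an integer $1\le g\le M$, the array is *$g$-complete* if

$$w_D\ge\min(g,m_D)\quad\text{for every line }D.$$

Thus 1-complete, or simply *complete*, means that the sum and difference coarrays have no holes. This forces $N\ge\sqrt M$. The full array is $M$-complete. We also use the additive energy

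$$\mathcal E=\mathcal E(\Omega)=\sum_{\text{diagonals}}w_D^2=\sum_{\text{antidiagonals}}w_D^2=\int_0^1\Big|\sum_{m\in\Omega}e^{j2\pi m\theta}\Big|^4d\theta.$$

The ruler assumption of [1] must also be read as covering sums, because differences alone do not identify $\mathbf R_a$. For example, $\Omega=\{0,1,4,6\}$ realizes every difference for $M=7$, but no sum congruent to 3 modulo 6. Take six unit-power Gaussian sources with $f_i=i/6$ and $e^{2j\phi_i}=\pm(-1)^i$. Then $\mathbf H$ equals $\pm6$ on antidiagonals 3 and 9 and vanishes elsewhere. The two signs give different matrices $\mathbf R_a$ but the same data distribution.

## 3. Proposed Method

### 3.1. Coarray Completion

Let $\hat{\mathbf R}_y=\frac1L\sum_t\mathbf y(t)\mathbf y(t)^H$ and $\hat{\mathbf C}_y=\frac1L\sum_t\mathbf y(t)\mathbf y(t)^T$. We first apply standard redundancy averaging [4, 5]. Fill each diagonal $D$ of $\bar{\mathbf T}$ with the mean of $\hat{\mathbf R}_y$ over $D\cap\Omega^2$. Fill each antidiagonal of $\bar{\mathbf H}$ from $\hat{\mathbf C}_y$ in the same way. Arranging these blocks as in (4) gives a Hermitian matrix

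$$\bar{\mathbf R}=\mathbf R_a+\sigma^2\mathbf I+\mathbf E,\qquad \mathbb E\,\mathbf E=\mathbf 0.$$

### 3.2. Reweighted LRTHCR without Noise Statistics

Choose a model order $1\le k\le M$, normally $k=K$, and solve the semidefinite program

$$\widetilde{\mathbf R}_a=\arg\min_{\mathbf R\in\mathcal C}\ \gamma\,\mathrm{Tr}(\mathbf R)+\tfrac12\|\bar{\mathbf R}-\mathbf R\|_F^2,\qquad \gamma=\lambda_{k+\lceil k/2\rceil}(\bar{\mathbf R}). \tag{5}$$

Equivalently, $\widetilde{\mathbf R}_a$ is the projection of $\bar{\mathbf R}-\gamma\mathbf I$ onto $\mathcal C$.

This differs from the program of [1] in two ways. Squared residuals on a line $D$ receive the weight $m_D/w_D$. Also, $\gamma$ replaces the sum of the noise estimate and the regularization parameter, so neither $P$ nor $\sigma^2$ is needed.

## 4. Performance Guarantee

Define

$$\Gamma_k=\min\left\{\frac Mg,\ \frac N{g^2}\sqrt{\frac{k\mathcal E}{M}},\ \frac{k\ell_k^2N}{g}\right\},$$

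$$\varepsilon_k(u)=MP\sqrt{\frac uL}+\sigma\sqrt{\frac{MP\,\Gamma_k\,u}{L}}+\sigma^2\sqrt{\frac{kM}{g}}\;\psi\Big(\frac{\ell_k+u}{L}\Big). \tag{6}$$

Let $\delta_k=0$ if $k\ge K$, and $\delta_k=2MP/\sqrt k$ otherwise.

***Theorem 1:*** Let $\Omega$ be $g$-complete, $1\le k\le M$ and $1\le u\le L$. With probability at least $1-e^{-2u}$, the solution of (5) satisfies

$$\|\widetilde{\mathbf R}_a-\mathbf R_a\|_F\le C\varepsilon_k(u)+4\delta_k.$$

Its RMS error is at most $C\varepsilon_k(1)+4\delta_k$.

The proof uses two lemmas and three standard facts. See [9] for (F1) and (F2), in which $p\ge2$.

**(F1)** If $\xi_1,\dots,\xi_L$ are i.i.d. and centered, with $\|\xi_1\|_{L_q}\le Aq$ for all $q\ge2$, then $\|\frac1L\sum_t\xi_t\|_{L_p}\lesssim A\psi(p/L)$. This is Bernstein's inequality. A centered Gaussian quadratic form satisfies the hypothesis with $A\lesssim\|\xi_1\|_{L_2}$.

**(F2)** A nonnegative $A$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F\|_{L_p}\le\mathbb EF+CA\sqrt p$.

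**(F3)** Let $\mathbf v(\theta)=(e^{j2\pi i\theta})_{i\in[n]}$. The Toeplitz matrix $\int_0^1\varphi\,\mathbf v\mathbf v^Hd\theta$ and the Hankel matrix $\int_0^1\varphi\,\mathbf v\mathbf v^Td\theta$ with *symbol* $\varphi$ have $S_q$ norm at most $n^{1/q}\|\varphi\|_q$. This follows from the triangle inequality for $q=1$, from Cauchy-Schwarz and Parseval for $q=\infty$, and from interpolation in between.

### 4.1. A Deterministic Bound

***Lemma 1:*** The solution of (5) satisfies $\|\widetilde{\mathbf R}_a-\mathbf R_a\|_F\le9\|\mathbf E\|_{(k)}+4\delta_k$.

*Proof:* Put $k'=\lceil k/2\rceil$. The rank and trace of $\mathbf R_a$ give $\sqrt k\lambda_{k+1}(\mathbf R_a)\le\delta_k$ and $\sum_{i>k}\lambda_i(\mathbf R_a)\le\sqrt k\,\delta_k$. By Weyl's inequalities,

$$\lambda_{k+k'}(\mathbf E)\le\gamma-\sigma^2\le\lambda_{k+1}(\mathbf R_a)+\lambda_{k'}(\mathbf E).$$

Since $2M-k-k'+1\ge k'$, the left side is at least $-\mathrm{sv}_{k'}(\mathbf E)$. Also $\mathrm{sv}_{k'}(\mathbf E)\le\sqrt{2/k}\,\|\mathbf E\|_{(k)}$. Hence $\mathbf G=\mathbf E-(\gamma-\sigma^2)\mathbf I$ satisfies

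$$B:=\|\mathbf G\|_{(k)}\le(1+\sqrt2)\|\mathbf E\|_{(k)}+\delta_k.$$

Let $\boldsymbol\Delta=\widetilde{\mathbf R}_a-\mathbf R_a$, and let subscripts $\pm$ denote positive and negative parts. The projection property gives

$$\|\boldsymbol\Delta\|_F^2\le\langle\mathbf G,\boldsymbol\Delta\rangle\le\langle\mathbf G_+,\boldsymbol\Delta_+\rangle+\langle\mathbf G_-,\boldsymbol\Delta_-\rangle.$$

As $\mathbf G\preceq\bar{\mathbf R}-\gamma\mathbf I$, the rank of $\mathbf G_+$ is below $2k$. The first term is therefore at most $\sqrt2B\|\boldsymbol\Delta\|_F$.

As $\boldsymbol\Delta\succeq-\mathbf R_a$, we have $\lambda_i(\boldsymbol\Delta_-)\le\lambda_i(\mathbf R_a)$. Also $\lambda_i(\mathbf G_-)\le B/\sqrt k$ for $i>k$. Von Neumann's trace inequality, split at index $k$, bounds the second term by $B\|\boldsymbol\Delta\|_F+B\delta_k$. Thus either $\|\boldsymbol\Delta\|_F\le\delta_k$ or $\|\boldsymbol\Delta\|_F\le(2+\sqrt2)B$. $\square$

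### 4.2. Noise on Short Lines

Lines near a corner average only a few products, and applying (F3) to them directly would lose a logarithm. The next lemma avoids this loss. Dyadic decomposition of Hankel matrices is classical [10], and Nishry and Paquette [11] obtained related operator-norm bounds for independent Gaussian coefficients. Here the coefficients are dependent quadratic forms.

***Lemma 2:*** Let $\xi_t(i)$, for $1\le t\le L$ and $i\ge0$, be i.i.d. $\mathcal{CN}(0,1)$. Let $\xi'$ be either $\xi$ itself or an independent copy. Put

$$c_s=\frac1L\sum_{t=1}^L\sum_{i=0}^s\xi_t(i)\xi'_t(s-i),\qquad \beta(m)=\Big(\frac1m-\frac2g\Big)_+.$$

Then $\mathbf X=(\beta(i+i'+1)c_{i+i'})_{i,i'\ge0}$ satisfies $[\![\mathbf X]\!]_p\lesssim g^{1/p}\psi(p/L)$ for all $p\ge2$.

*Proof:* The map $\mathbf X(\xi,\xi')$ is symmetric and bilinear, and $\mathbb E\mathbf X(\xi,\xi)=\mathbf 0$. For an independent copy $\eta$, the matrix $\mathbf X(\xi,\xi)-\mathbf X(\eta,\eta)=\mathbf X(\xi+\eta,\xi-\eta)$ has the law of $2\mathbf X(\xi,\eta)$. By Jensen's inequality, it suffices to treat independent $\xi,\xi'$.

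Let $I_b=\{2^b-1,\dots,2^{b+1}-2\}$ and $I_{\le a}=I_0\cup\dots\cup I_a$. We claim that, for $0\le a\le b$,

$$[\![\mathbf X[I_{\le a},I_b]]\!]_p\lesssim2^{a/p}\Big(L^{-1/2}+2^{(a-b)/4}\psi(p/L)\Big). \tag{7}$$

First, we remove the weights. The sequence $\beta(2^b+|d|)$ is even, finitely supported, and convex and nonincreasing for $d\ge0$. By Pólya's criterion, it is the Fourier sequence of a positive measure of mass at most $2^{-b}$. On this block, entrywise multiplication by $\beta(i+i'+1)$ is thus an integral of left and right multiplications by diagonal unitary matrices. Removing it leaves a factor $2^{-b}$ in the bound.

Second, we periodize. Put $Q=2^{b+3}$ and $n=2^{a+1}$. Define $\tilde c_s$ like $c_s$, using cyclic convolution on $[Q]$. Only $s<Q/2$ occurs in the block. For such $s$, every additional product in $\tilde c_s$ contains an index at least $Q/2$. Hence $c_s$ is the conditional expectation of $\tilde c_s$ given the variables with indices below $Q/2$. By Jensen's inequality, and after adding rows and columns, the left side of (7) is at most $8[\![\mathbf Z]\!]_p$, where

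$$\mathbf Z=Q^{-1}(\tilde c_{i+i'})_{i\in[n],\,i'\in[Q]}.$$

Let hats denote the unitary DFT on $[Q]$. Then $\tilde c_s=\sum_\nu\zeta_\nu e^{j2\pi s\nu/Q}$, where $\zeta_\nu=\frac1L\sum_t\hat\xi_t(\nu)\hat\xi'_t(\nu)$. Consequently,

$$\mathbf Z\mathbf Z^H=\int\mathbf v\mathbf v^Hd\mu,$$

where $\mu$ places mass $|\zeta_\nu|^2/Q$ at $\nu/Q$.

Let $F_m$ be the Fejér kernel, with coefficients $(1-|d|/m)_+$, so that $0\le F_m\le m$. The coefficients of $2F_{2n}-F_n$ equal one for $|d|\le n$. Therefore $\mathbf Z\mathbf Z^H\preceq2\int(\mu*F_{2n})\mathbf v\mathbf v^Hd\theta$. By (F3) with $q=p/2$,

$$[\![\mathbf Z]\!]_p\lesssim n^{1/p}\sup_\theta\|Y_\theta\|_{L_p},\qquad Y_\theta^2=\sum_\nu\omega_\nu|\zeta_\nu|^2,$$

where $\omega_\nu=F_{2n}(\theta-\nu/Q)/Q$. These weights sum to one and are at most $\omega:=2^{a-b}$.

Third, condition on $\xi'$. The $\zeta_\nu$ are then independent $\mathcal{CN}(0,\chi_\nu/L)$, where $\chi_\nu=\frac1L\sum_t|\hat\xi'_t(\nu)|^2$. Put

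$$U=\Big(\sum_\nu\omega_\nu\chi_\nu\Big)^{1/2},\qquad V=\Big(\sum_\nu\omega_\nu^2\chi_\nu^2\Big)^{1/4}\ge\max_\nu\sqrt{\omega_\nu\chi_\nu}.$$

By (F2), the conditional $L_p$ norm of $Y_\theta$ is at most $L^{-1/2}(U+C\sqrt p\,V)$. Both $U$ and $V$ are seminorms of $\hat\xi'$ with Lipschitz constant at most $\sqrt{\omega/L}$. Moreover, $\mathbb EU\le1$, and $\mathbb EV\le(2\omega)^{1/4}$ because $\mathbb E\chi_\nu^2\le2$. Applying (F2) again gives

$$\|Y_\theta\|_{L_p}\lesssim L^{-1/2}\big(1+\sqrt p\,\omega^{1/4}+p\sqrt{\omega/L}\big),$$

which proves (7).

Finally, we assemble the blocks. Only those with $2^b\le g$ can be nonzero. Let $h\ge1$ be the least integer with $2^{-h/4}\psi(p/L)\le L^{-1/2}$. Write the block upper triangle of $\mathbf X$ as $\sum_{d=0}^{h-1}\mathbf X_d+\mathbf X'$. Here $\mathbf X_d$ consists of the blocks $\mathbf X[I_{b-d},I_b]$ with $b\ge d$, and $\mathbf X'$ of the blocks $\mathbf X[I_{\le b-h},I_b]$ with $b\ge h$.

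The blocks of $\mathbf X_d$ have disjoint rows and columns, so the $p$-th powers of their norms add. Thus (7) gives $[\![\mathbf X_d]\!]_p\lesssim g^{1/p}2^{-d/4}\psi(p/L)$, which is summable in $d$. The blocks of $\mathbf X'$ have disjoint columns, so the triangle inequality for $\mathbf X'\mathbf X'^H$ gives

$$[\![\mathbf X']\!]_p^2\lesssim\frac1L\sum_{2^b\le g}2^{2b/p}\lesssim g^{2/p}\frac pL.$$

The lower triangle is handled by transposition. $\square$

### 4.3. Proof of Theorem 1

By Lemma 1 and Markov's inequality, it suffices to prove

$$\big\|\,\|\mathbf E\|_{(k)}\big\|_{L_{2u}}\lesssim\varepsilon_k(u). \tag{8}$$

We treat the Toeplitz and Hankel blocks separately, and split each into its centered signal-signal, signal-noise and noise-noise terms. Note that $\psi(4u/L)\lesssim\sqrt{u/L}$.

*Signal-signal term.* Any complex linear combination $\xi$ of the amplitudes satisfies $\|\xi\|_{L_q}\lesssim\sqrt q\|\xi\|_{L_2}$. An average of products of two entries of $\mathbf x(t)$ therefore has $L_q$ norm at most $CPq$. By (F1) and Minkowski's inequality, the Frobenius norm of this term has $L_{2u}$ norm at most $CMP\sqrt{u/L}$.

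For the other terms, split the averaging weight as

$$1/w_D=\alpha_D+\beta(m_D),$$

and call the resulting pieces the *bulk* and the *corner* parts. If $m_D<g/2$, then $w_D=m_D$ and $\alpha_D=2/g$. Otherwise $\alpha_D=1/w_D\le2/g$. For the block under consideration, let $\mathbf W$ be the symmetric $N\times N$ matrix equal to $\alpha_D$ on $D\cap\Omega^2$. Since $w_D\alpha_D\le1$,

$$0\le W_{ii'}\le2/g,\qquad \sum_{i,i'}W_{ii'}\le2M,\qquad \|\mathbf W\|_F^2\le4M/g. \tag{9}$$

Write $\mathbf x^\theta=(x_ie^{-j2\pi i\theta})_{i\in\Omega}$, and define $\mathbf n^\theta$ likewise.

*Noise-noise term.* The bulk symbol at $\theta$ is the mean of $L$ independent copies of

$$(\mathbf n^\theta)^H\mathbf W\mathbf n^\theta-\sigma^2\mathrm{Tr}(\mathbf W)\qquad\text{or}\qquad(\mathbf n^\theta)^T\mathbf W\mathbf n^\theta.$$

Each has $L_2$ norm at most $\sqrt2\sigma^2\|\mathbf W\|_F$. By (F1), (F3) and (9), the bulk has $[\![\cdot]\!]_p$ norm at most $CM^{1/p}\sigma^2\sqrt{M/g}\,\psi(p/L)$.

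After reversing rows or columns, each of the two corners is $\sigma^2$ times a matrix from Lemma 2. A Hankel corner uses one noise sequence twice. A Toeplitz corner uses the sequences at the two ends of the array, which are disjoint because $g/2\le M/2$. Now take $p=2(\ell_k+u)$, so that $(M/k)^{1/p}\le\sqrt e$. By (3), bulk and corners together contribute at most a constant times the last term of (6).

*Signal-noise term.* Given the signal, a sum $\sum_{(i,i')\in D}x_in_{i'}^*$ over a fully observed line is Gaussian with variance $\sigma^2\sum_{(i,i')\in D}|x_i|^2$. The same holds without the conjugate. By (F1), a corner entry on $D$ has $L_{2u}$ norm at most $C\sigma\sqrt{Pu/(m_DL)}$. There are fewer than $g$ corner lines. Their total Frobenius contribution is thus of order at most

$$\sigma\sqrt{gPu/L}\le(MP+\sigma^2)\sqrt{u/L}\le\varepsilon_k(u).$$

The bulk symbol $\varphi(\theta)$ is the mean of $L$ copies of $2\,\mathrm{Re}\,(\mathbf n^\theta)^H\mathbf W\mathbf x^\theta$ or of $2(\mathbf n^\theta)^T\mathbf W\mathbf x^\theta$. Given the signal, these are Gaussian with standard deviation at most $2\sigma\|\mathbf W\mathbf x^\theta\|$. Put $b(f)=\|\mathbf W\mathbf I_\Omega\mathbf a(f)\|^2$. Applying the amplitude moment bound to each coordinate of $\mathbf W\mathbf x^\theta$, and then (F1), gives

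$$\|\varphi(\theta)\|_{L_p}^2\lesssim\sigma^2\psi(p/L)^2\sum_ir_i\,b(f_i-\theta).$$

For $2\le q\le p$, it follows from (3), (F3) and Minkowski's inequality that the bulk matrix $\mathbf X$ satisfies

$$\big\|\,\|\mathbf X\|_{(k)}\big\|_{L_p}^2\lesssim\sigma^2P\,\psi(p/L)^2\,k(M/k)^{2/q}\|b\|_{q/2}. \tag{10}$$

From (9),

$$\|b\|_1\le\frac{4M}g,\qquad \|b\|_2\le\frac{4N\sqrt{\mathcal E}}{g^2},\qquad \|b\|_\infty\le\frac{4MN}g.$$

Indeed, $\|b\|_1=\|\mathbf W\|_F^2$. The Fourier coefficient of $b$ belonging to a diagonal $D$ lies in $[0,4Nw_D/g^2]$, which gives the second bound. The third holds because $b$ is at most the sum of the squared row sums of $\mathbf W$.

Use (10) with $(q,p)=(2,4u)$, with $(q,p)=(4,4u)$, and with $q=p=2(\ell_k+u)$. In the last case, $\psi(p/L)\lesssim\ell_k\sqrt{u/L}$. These choices give the three entries of $\Gamma_k$, which proves (8). $\square$

*Remark 1:* Take $g=1$, $k=K\le M$ and $u=\ln L$, with $L\ge3$. Since $\Gamma_K\le K\ell_K^2N$ and $N\ge\sqrt M$, every term of (6) is at most $C\ell_K/\sqrt M$ times (1). The signal term improves by the factor $N\sqrt K$, and the failure probability drops from $5/L$ in [1] to $1/L^2$. If $M<K<2M$, one can use $\gamma=\lambda_{2M}(\bar{\mathbf R})$. Weyl's inequality then bounds the error by $2\sqrt{2M}\|\mathbf E\|_{(1)}$, and (8) gives the same overall gain with $\ell_1$ in place of $\ell_K$.

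## 5. Fundamental Limits

For $1\le K\le M$, define

$$\mathcal R(\mathbf J)=\inf_{\hat{\mathbf R}}\ \sup\ \big(\mathbb E\|\hat{\mathbf R}-\mathbf R_a\|_F^2\big)^{1/2}.$$

The supremum is over at most $K$ Gaussian sources of total power at most $P$. The infimum is over all estimators, which may know $K$, $P$ and $\sigma^2$. Put

$$\nu_k=\frac{M\sigma^2\sqrt k}{N}\,\psi\Big(\frac{\ell_k}{L}\Big),\qquad \Phi=\frac{MP}{\sqrt L}+\max_{1\le k\le K}\min\Big\{\frac{MP}{\sqrt k},\ \nu_k\Big\}.$$

Since $\nu_k\lesssim\nu_K$ for $k\le K$, the quantity $\Phi$ has the order (2) when $\nu_K\le MP/\sqrt K$. The lower bounds below use the testing methods of Le Cam, Fano and Assouad [12].

### 5.1. A Lower Bound for Every Compression Matrix

***Theorem 2:*** If $\|\mathbf J\|_F^2\le N$, then $\mathcal R(\mathbf J)\gtrsim\Phi$. In particular, this holds for every array with at most $N$ sensors.

*Proof:* First, take one source of power either $P$ or $P(1-\frac1{2\sqrt L})$. Even if its amplitudes are observed directly, the Kullback-Leibler (KL) divergence is at most $1/8$. The two matrices $\mathbf R_a$ are $MP/\sqrt L$ apart, so Le Cam's method gives the first term.

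Next, fix $k\le K$. The mean of $\|\mathbf J\mathbf a(m/M)\|^2$ over $m\in[M]$ equals $\|\mathbf J\|_F^2$. Hence at least $\lceil M/2\rceil$ grid frequencies satisfy $\|\mathbf J\mathbf a(f)\|^2\le2N$. From these, form $\lceil k/2\rceil$ disjoint groups of a common size $n\ge\max(1,M/(4k))$. Then $\ell_k\le4\ln(2n)$.

Independently in each group, place one source with a uniform frequency, a uniform phase in $\{0,\pi/2\}$, and power

$$r=\min\Big\{\frac Pk,\ \frac{\sigma^2\psi(\ell_k/L)}{100N}\Big\}.$$

All candidate vectors $\mathbf h(f,\phi)$ are orthogonal and have squared norm $2M$. Decode each group by maximizing $\mathrm{Re}\,\mathbf h^H\hat{\mathbf R}\mathbf h$ over its $2n$ candidates. Each incorrectly decoded group contributes at least $2M^2r^2$ to the squared Frobenius error.

To bound the success probability in one group, reveal and subtract the signals of all other groups. In real coordinates, each remaining hypothesis is a rank-one perturbation of $\frac{\sigma^2}2\mathbf I$ with relative strength $\theta\le4Nr/\sigma^2$. Its divergence from pure noise is

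$$\frac L2\big(\theta-\ln(1+\theta)\big)\le\frac L2\min(\theta,\theta^2)\le\frac{\ell_k}{25}<\frac16\ln(2n).$$

By data processing and convexity, the average success probability $p_0$ satisfies $\mathrm{kl}(p_0,\frac1{2n})<\frac16\ln(2n)$, where $\mathrm{kl}$ is the binary divergence.

On the other hand, $\mathrm{kl}(\frac34,\frac1m)>\frac16\ln m$ for every integer $m\ge2$. For $m=2$ the left side exceeds $0.13$, and for $m\ge3$ it is at least $\frac34\ln m-0.57$. Thus $p_0\le3/4$. Summing over the groups gives $\mathcal R(\mathbf J)^2\gtrsim kM^2r^2$, as required. $\square$

### 5.2. Arrays That Attain the Bound

Ruzsa [13] proved that there is a set $A$ of nonnegative integers whose representation function $\rho(s)=|\{(a,a')\in A^2:a+a'=s\}|$ satisfies

$$\rho(s)\ge1\quad(s\ge0),\qquad \sum_{s\le x}\rho(s)^2\le Cx\quad(x\ge1). \tag{11}$$

We thicken this set and then symmetrize it. Symmetrization is a standard way to make the two coarrays agree [14].

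***Theorem 3:*** There is an absolute constant $C_0$ with the following property. If $C_0\sqrt M\le N\le M$, or if $N=M$, then some complete array $\Omega$ with at most $N$ sensors satisfies

$$\mathcal R(\mathbf I_\Omega)\asymp\Phi$$

simultaneously for all $K\le M$, $L\ge1$ and $P,\sigma^2>0$. If $\nu_K\le MP/\sqrt K$, the rate is attained by (5) with $k=K$. Otherwise it is attained by (5) with a smaller $k$, or by the zero matrix.

*Proof:* For $1\le g\le M$, put

$$B=(gA+[g])\cap[M],\qquad \Omega=B\cup(M-1-B).$$

Write $s=gs_0+i$ with $i\in[g]$, and set $\rho(-1)=0$. The number of representations of $s$ in $B+B$ is at most

$$(i+1)\rho(s_0)+(g-1-i)\rho(s_0-1), \tag{12}$$

with equality for $s<M$. For such $s$, it is at least $\min(g,s+1)$. Reflecting both coordinates covers the remaining antidiagonals, and reflecting one coordinate covers the diagonals. Hence $\Omega$ is $g$-complete.

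By (11) and (12), $\mathcal E(B)\lesssim g^2M$. The $L^4$ triangle inequality gives $\mathcal E(\Omega)\le16\mathcal E(B)$, and Cauchy-Schwarz gives $|\Omega|^4\le2M\mathcal E(\Omega)$. Thus, for some $C_0\ge1$,

$$\mathcal E(\Omega)\lesssim g^2M,\qquad |\Omega|\le C_0\sqrt{gM}.$$

Take $g=\lfloor N^2/(C_0^2M)\rfloor$. For $N=M$, take instead the full array with $g=M$, which obeys the same estimates.

In both cases $M/g\asymp M^2/N^2$, and the second entry of $\Gamma_k$ is at most $C\sqrt{kM/g}$. The middle term of $\varepsilon_k(1)$ is therefore at most a constant times the geometric mean of the other two. By Theorem 1, the RMS error is at most

$$C\big(MP/\sqrt L+\nu_k+\delta_k\big).$$

If some $k\le K$ satisfies $\nu_k\le MP/\sqrt k$, choose the largest one. Then $\nu_k\le\Phi$. Either $\delta_k=0$, or maximality gives $MP/\sqrt{k+1}\le\Phi$ and hence $\delta_k\lesssim\Phi$. If no such $k$ exists, then $\Phi\ge MP$, while the zero matrix has error at most $2MP$. Theorem 2 supplies the matching lower bound. $\square$

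### 5.3. Concatenated Nested Arrays

The middle term of (6) cannot be removed for all complete arrays. Let $n\ge2$ be even and $M=n^2+1$. Consider the concatenated nested array (see [14])

$$\Omega_n=\{0,\dots,n-1\}\cup\{0,n,\dots,n^2\}\cup\{n^2-n+1,\dots,n^2\}.$$

It is symmetric and complete, and has $N=3n-1$ sensors.

***Theorem 4:*** Let $2\le K\le M$, $k=\min(\lfloor K/2\rfloor,n)$ and $\Lambda=\ln(e+NP/\sigma^2)$. Then

$$\mathcal R(\mathbf I_{\Omega_n})^2\gtrsim M^2\min\Big\{\frac{P^2}k,\ \frac{kP\sigma^2}{NL\Lambda}\Big\}.$$

*Proof:* Put $r=P/(2k)$. For $1\le i\le k$, place zero-phase sources at $i/n^2$ and $i/n^2+1/2$. Give them powers $r(1+\epsilon_i)$ and $r(1-\epsilon_i)$, where $\epsilon_i=\pm\epsilon$ and $0<\epsilon\le1/2$. Their steering vectors are orthogonal on the first $n^2$ coordinates. Hence the squared distance between two resulting matrices $\mathbf R_a$ is at least $cM^2r^2\epsilon^2$ times the number of differing signs.

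Let $\mathbf e_i$ and $\mathbf o_i$ be the real-coordinate forms of $\mathbf a(i/n^2)$ on the even and odd sensors. The $i$-th pair has steering vectors $(\mathbf e_i,\pm\mathbf o_i)$. The real data covariance has off-diagonal block $2r\sum_i\epsilon_i\mathbf e_i\mathbf o_i^T$ and diagonal blocks

$$\boldsymbol\Sigma_e=\tfrac{\sigma^2}2\mathbf I+2r\sum_i\mathbf e_i\mathbf e_i^T,\qquad \boldsymbol\Sigma_o=\tfrac{\sigma^2}2\mathbf I+2r\sum_i\mathbf o_i\mathbf o_i^T.$$

It lies between $1/2$ and $3/2$ times $\mathrm{blkdiag}(\boldsymbol\Sigma_e,\boldsymbol\Sigma_o)$. By the Gaussian KL formula, flipping sign $i$ therefore costs a divergence of at most

$$CLr^2\epsilon^2(\mathbf e_i^T\boldsymbol\Sigma_e^{-1}\mathbf e_i)(\mathbf o_i^T\boldsymbol\Sigma_o^{-1}\mathbf o_i)\lesssim\frac{Lr\epsilon^2N}{\sigma^2}\,d_i,\qquad d_i=2r\,\mathbf o_i^T\boldsymbol\Sigma_o^{-1}\mathbf o_i.$$

Every odd sensor is congruent modulo $n^2$ to some $m$ with $|m|<n$, so $|2\pi im/n^2|\le2\pi$. Taylor expansion with $q$ terms places every $\mathbf o_i$ within distance $\sqrt N(2\pi)^q/q!$ of one real subspace of dimension at most $q$. If $\mu_l$ are the eigenvalues of $2r\sum_i\mathbf o_i\mathbf o_i^T$, it follows that

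$$\sum_id_i=\sum_l\frac{\mu_l}{\mu_l+\sigma^2/2}\le q+\frac{2NP}{\sigma^2}\Big(\frac{(2\pi)^q}{q!}\Big)^2\lesssim\Lambda$$

for $q=\lceil47\Lambda\rceil$.

Choose $\epsilon^2=\min\{1/4,\ ck\sigma^2/(LrN\Lambda)\}$ with $c$ small. The divergences then average at most $1/8$ over $i$. By Pinsker's inequality, the total variation distances average at most $1/4$. Assouad's method gives $\mathcal R^2\gtrsim kM^2r^2\epsilon^2$, which is the claim. $\square$

*Remark 2:* For $K\ge2$ and sufficiently large $L$, Theorems 1, 2 and 4 determine $\mathcal R(\mathbf I_{\Omega_n})^2$, up to factors logarithmic in $M$, as

$$\frac{M^2}{L}\Big(P^2+P\sigma^2\min\Big\{1,\frac K{\sqrt M}\Big\}+\frac{K\sigma^4}{M}\Big).$$

For a concrete comparison, take $K=2n$, $P=\sigma^2/\sqrt n$ and $L\ge n^{3/2}$. The nested array has $\mathcal R^2\gtrsim M^2\sigma^4/(L\sqrt n\ln n)$. The array of Theorem 3 with $N\asymp\sqrt M$ has $\mathcal R^2\lesssim M^2\sigma^4\ln n/(Ln)$. The ratio is of order at least $M^{1/4}/\ln^2M$.

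## 6. Conclusion

A reweighted LRTHCR program with a data-driven penalty improves the guarantee of [1] on every complete array. On the full array and on arrays built from Ruzsa's basis, the minimax Frobenius rate is determined up to absolute constants, and no normalized compression matrix does better. Concatenated nested arrays incur an additional signal-noise term, so size and completeness alone do not determine the risk. The exact rate for an arbitrary prescribed complete array remains open.
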